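# Differentially Private Selection among Mixtures of Linear Queries via Multiscale Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private selection of a nearly best candidate among $N$ given convex combinations of linear queries from a finite class $\mathcal Q$. No convexity or other structure is assumed of the candidates, and our bounds do not depend on the size of the data universe. The standard guarantee for Report Noisy Max requires a number of records linear in $\log N$. We show that this is wasteful whenever $\log|\mathcal Q|=(\log N)^{o(1)}$. For fixed accuracy and $\varepsilon$, and $\log(1/\delta)\le(\log N)^{1/3}$, an $(\varepsilon,\delta)$-differentially private algorithm then needs only $(\log N)^{2/3+o(1)}$ records. Under Rényi differential privacy of order $1+(\log N)^{-o(1)}$, the exponent improves to $1/2+o(1)$, which is optimal in the worst case. Accuracy holds for both the empirical and the data-generating distribution. The main tool is a stability inequality for the exponential mechanism regularized by entropies at several scales. The algorithms are not computationally efficient.

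## 1 Introduction

Many private algorithms contain a selection step: among finitely many queries, find one whose value on the data is nearly largest. Report Noisy Max and the exponential mechanism [1, 2] do this for $N$ candidates with error $\mathcal O(\log N/(\varepsilon n))$. For unrelated candidates this cannot be improved [3].

Often, however, the candidates are averages of far fewer base queries. The mean utility of a matching or a tour, for example, is an average over edges. Another example comes from Micali, Lezane and Betken [4], who generate synthetic data by maximizing an entropic dual objective over $\operatorname{conv}(\mathcal Q)$. Their Frank–Wolfe method selects one base query at a time, and so pays only $\log|\mathcal Q|$ per step. This relies on convexity of the feasible set, which is lost once the model must satisfy a structural constraint.

We ask whether the mixture structure still helps when the feasible set is an arbitrary finite subset of $\operatorname{conv}(\mathcal Q)$. We show that it does, by extending the entropy regularization of [4] to several scales.

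### Related Works

Square-root savings over the exponential mechanism are known under additional structure. For convex problems they follow from noisy first-order methods [5, 6], from sampling vertices along mirror descent [7], or from sampling a strongly log-concave density [8]. For top-$m$ selection [3] and spanning trees [9], they follow from a greedy algorithm and advanced composition. These arguments do not cover arbitrary candidate sets. Błasiok et al. [10] remark that no analogue of the exponential mechanism tailored to concentrated privacy is known.

One can also release all base queries and optimize afterwards. Gaussian noise then costs about $\sqrt{|\mathcal Q|}$ records. MWEM [11] and the algorithms of [4] cost a power of $\log k$, where $k$ is the size of the universe. If a record assigns its own value to each base query, then $\log k$ is at least of order $|\mathcal Q|$.

For binary classification, $\log N$ can be replaced by a function of the Littlestone dimension [12, 13]. Nothing independent of $N$ and polylogarithmic in $|\mathcal Q|$ is possible here, since fingerprinting [14, 15, 16] gives a lower bound of order $\sqrt{\log N}$.

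Several ideas that we use have earlier sources. That a few samples nearly determine the mean of an exchangeable mixture underlies correlation rounding [17]. Lemma 3 resembles the shifted divergence inequalities of [18]. Section 5 builds on subsample-and-aggregate [19], sparse selection [20] and privacy from stability under deletions [21].

### Our contributions

For an integer $L\ge1$ of our choice and a sufficiently large absolute constant $C_0$, put
$$
\Gamma:=\big(C_0L^2\log|\mathcal Q|\big)^{L}\,(\log N)^{1/L}. \tag{1}
$$
If $\log|\mathcal Q|=(\log N)^{o(1)}$, a slowly growing $L$ gives $\Gamma=(\log N)^{o(1)}$. For every candidate set, we obtain the following bounds on the empirical error.

- Under $(\varepsilon,\delta)$-differential privacy, the error is
$$
\mathcal O\Big(\Gamma^2\Big[\frac{\sqrt{\log N}}{(\varepsilon n)^{3/4}}+\frac{\sqrt{\log N\,\log(1/\delta)}}{\varepsilon n}\Big]\Big).
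$$
The second term dominates when $\log(1/\delta)\ge\sqrt{\varepsilon n}$. It matches the worst-case lower bound of Theorem 4 up to the factor $\Gamma^2$, in the parameter range of that theorem.
- Under $(1+1/\Gamma,\rho)$-Rényi differential privacy, the error is at most $2\Gamma^{3/2}\sqrt{\log N/\rho}\,/n$. For $\rho\le1$ and errors below a constant, this is worst-case optimal up to the factor $\Gamma^{3/2}$.

The population error is larger by at most $\mathcal O(\sqrt{\log|\mathcal Q|/n})$. To our knowledge, no earlier bound for arbitrary candidate sets and universes is both sublinear in $\log N$ and polylogarithmic in $|\mathcal Q|$. For polynomially small $\delta$, we do not close the gap between the exponents $1/2$ and $2/3$.

## 2 Preliminaries

Let $\mathcal Z=\{1,\dots,k\}$ be the data universe. A dataset $S_n$ consists of $n$ records and has empirical distribution $\mathcal P_n$. Let $\mathcal Q\subset[-1,1]^k$ be a finite class of *base queries* with $\mathcal Q=-\mathcal Q$ and $|\mathcal Q|\ge2$. We write
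$$
\|u\|_{\mathcal Q}:=\max_{y\in\mathcal Q}\langle y,u\rangle,\qquad \Theta:=2+\log(2|\mathcal Q|).
$$
Note that $\Theta\le5\log|\mathcal Q|\le\Gamma$.

We are given a public set $\mathcal C\subset\operatorname{conv}(\mathcal Q)$ of $N\ge3$ *candidates* and an arbitrary public function $c:\mathcal C\to\mathbb R$. The problem is
$$
\max_{q\in\mathcal C}\ \langle q,\mathcal P\rangle+c(q). \tag{P}
$$
The dual problem of [4], restricted to $\mathcal C$, is the case $c(q)=-\alpha\log\sum_z e^{q(z)/\alpha}$.

Let $\mathbf{Gap}_{\mathcal P}(q)$ be the suboptimality of $q$ in (P), and define $\mathbf{Gap}_{\mathcal P_n}$ likewise. If the records are drawn independently from $\mathcal P$, Hoeffding's lemma gives $\mathbb E\|\mathcal P_n-\mathcal P\|_{\mathcal Q}\le\sqrt{2\log|\mathcal Q|/n}$. The output $q^{\rm priv}$ of any algorithm therefore satisfies
$$
\mathbb E\,\mathbf{Gap}_{\mathcal P}(q^{\rm priv})\le\mathbb E\,\mathbf{Gap}_{\mathcal P_n}(q^{\rm priv})+2\sqrt{2\log|\mathcal Q|/n}. \tag{2}
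$$

### Differential Privacy

Two datasets are *neighboring* if one arises from the other by replacing a record.

**Definition 1** ([2, 22]). An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P(\mathcal A(S)\in A)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in A)+\delta$ for all neighboring $S,S'$ and all events $A$. For $\lambda>1$, it is *$(\lambda,\rho)$-RDP* if $D_\lambda(\mathcal A(S)\|\mathcal A(S'))\le\rho$ for all neighboring $S,S'$, where
$$
D_\lambda(x\|x'):=\frac1{\lambda-1}\log\sum_q x(q)^\lambda x'(q)^{1-\lambda}.
$$

## 3 A regularized optimization problem

Let $H(x)=\sum x\log x$ be the negative entropy. For scores $f\in\mathbb R^{\mathcal C}$, the exponential mechanism samples from the maximizer of $\langle f,x\rangle-H(x)$ over the simplex $\Delta(\mathcal C)$. Scaling up the scores improves accuracy, but one record can then move all the mass between two nearly tied groups of candidates. We counter this by also rewarding the entropy of short random sketches of the candidate, which see only its coarse features.

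Write each $q\in\mathcal C$ as the mean of a distribution on $\mathcal Q$, and let $\pi_q$ be the equal mixture of that distribution and the uniform one. Since $\mathcal Q$ is symmetric,
$$
\mathbb E_{y\sim\pi_q}[y]=q/2,\qquad \pi_q(y)\ge 1/(2|\mathcal Q|).
$$
For $x\in\Delta(\mathcal C)$ and an integer $s\ge0$, the *sketch of length $s$* has law
$$
x^{(s)}:=\sum_{q}x(q)\,\pi_q^{\otimes s}.
$$
We set $x^{(\infty)}:=x$.

The scales are given by
$$
K:=\max\{100,\lceil(\log N)^{1/(2L)}\rceil\},\qquad M:=\lceil80\Theta\rceil K^2,\qquad t_l:=KM^{l-1}\quad(1\le l\le L).
$$
We use sketches of random length. Let $W_l-4t_l$ be geometric on $\{0,1,\dots\}$ with success probability $1/t_l$, and let $J_l\sim\operatorname{Bin}(W_l,1/2)$. Put $t_{L+1}=J_{L+1}=\infty$.

For the weights, let $\Lambda_l:=K^{L+1-l}$, $\kappa_l:=\Lambda_l-\Lambda_{l+1}$ for $l\le L$, and $\kappa_{L+1}:=1$. Thus $\sum_{j\ge l}\kappa_j=\Lambda_l$. The *regularized problem* is
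$$
x_f:=\operatorname*{argmax}_{x\in\Delta(\mathcal C)}\Big\{\langle f,x\rangle-\sum_{l=1}^{L+1}\kappa_l\,\mathbb E\,H\big(x^{(J_l)}\big)\Big\}. \tag{$P_L$}
$$
Its objective is strictly concave, so $x_f$ is unique.

**Theorem 1.** *The solution of $(P_L)$ has the following properties.*

*(i) For every $f$, we have $\langle f,x_f\rangle\ge\max_qf(q)-\Gamma\log N$.*

*(ii) Suppose that $f(q)-f'(q)=\langle q,u\rangle$ for some $u\in\mathbb R^k$ and all $q\in\mathcal C$. Then, for every $\nu\in\Delta(\mathcal C)$,*
$$
\operatorname{KL}(\nu\|x_{f'})\le\Gamma\Big(\operatorname{KL}(\nu\|x_f)+\frac{\|u\|_{\mathcal Q}^2}{\log N}\Big).
$$

For $\nu=x_f$, part (ii) says that the solution tolerates perturbations of size almost $\sqrt{\log N}$. The exponential mechanism in general tolerates only constant size. Since $\nu$ is arbitrary, the inequality also controls rare events, as privacy requires.

The proof, in Appendix B, passes from coarse to fine scales. At each scale we draw a sketch from $\nu$ and resample a candidate from its posterior under $x_{f'}$. We then compare the optimality conditions at $\nu$ and at the resampled law.

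## 4 Sampling from the solution: Rényi differential privacy

**Algorithm 1 (Multiscale exponential mechanism).** *Input:* $S_n,\mathcal C,c,\rho$.

1. Set $\eta=\frac n2\sqrt{\rho\log N/\Gamma}$ and $f(q)=\eta\,(\langle q,\mathcal P_n\rangle+c(q))$.
2. Solve $(P_L)$ and output $q^{\rm priv}\sim x_f$.

**Theorem 2.** *For every $\rho>0$, Algorithm 1 is $(1+1/\Gamma,\rho)$-RDP, and on every dataset*
$$
\mathbb E\,\mathbf{Gap}_{\mathcal P_n}(q^{\rm priv})\le\frac{2\Gamma^{3/2}}{n}\sqrt{\frac{\log N}{\rho}}.
$$

The order $1+1/\Gamma$ is close to one. The usual conversion [22] therefore gives only $(\rho+\Gamma\log(1/\delta),\delta)$-DP, and a small $\varepsilon$ needs a further argument.

## 5 Voting over subsamples: approximate differential privacy

Each subsample of the data will propose a list. We score a point by how rarely the lists miss it. A given record is absent from most subsamples, so inserting it cannot raise a score by much. Theorem 1 supplies many points that are missed exponentially rarely.

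### 5.1 Lists and scores

Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $\bar n:=\varepsilon n$, $p:=\varepsilon/30$ and
$$
R:=\Big\lceil\max\big\{7\sqrt{\Gamma\Theta\bar n},\ 24\Gamma,\ 4\log(48/\delta)\big\}\Big\rceil,\qquad r:=\frac{3\Theta\bar n}{R^2}\le\frac12,
$$
$$
\eta:=\sqrt{\frac{\log N}{16\Gamma R}},\qquad E:=\frac{\Gamma\log N}{\eta}.
$$
For $\theta\in\mathbb R^k$, let $f_\theta(q):=\langle q,\theta\rangle+pn\,c(q)$ and $x_\theta:=x_{\eta f_\theta}$. Call $q$ *$h$-optimal for $\theta$* if $f_\theta(q)\ge\max f_\theta-h$.

Equip $\Omega:=\mathcal C\times(0,1]$ with the product of counting and Lebesgue measure. The *list*
$$
\mathcal L(\theta):=\{(q,v)\in\Omega:\ v\le x_\theta(q),\ q\text{ is }(2E+4R)\text{-optimal for }\theta\}
$$
has measure at most one.

For a multiset $T$ of records, let $\theta_T\in\mathbb R^k$ be its histogram. An *$r$-subsample* keeps each record independently with probability $r$. Let $\hat\theta_T$ be $1/r$ times the histogram of an $r$-subsample of $T$. For $\omega\in\Omega$, define
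$$
\operatorname{miss}_T(\omega,j):=\mathbb P\big(\omega\notin\mathcal L(\hat\theta_T),\ \|\hat\theta_T-\theta_T\|_{\mathcal Q}\le R+j\big).
$$
If $|T|>\bar n$, set $\sigma_T:=0$. Otherwise, the *score* $\sigma_T(\omega)$ is the least $j\in\{0,\dots,R-1\}$ with $\operatorname{miss}_T(\omega,j)\ge\frac14(1-r)^j$, and it is $R$ if there is no such $j$.

**Algorithm 2 (Subsampled voting).** *Input:* $S=S_n,\mathcal C,c,(\varepsilon,\delta)$.

1. If $R>\log N$, return the output of the $\varepsilon$-DP exponential mechanism. Otherwise, if $R>\bar n$, return a maximizer of $c$.
2. With $T$ a $p$-subsample of $S$, compute the expectation
$$
w_S(\omega):=\mathbb E_T\Big[\big(\exp(\sigma_T(\omega)-\|\theta_T-p\theta_S\|_{\mathcal Q})-1\big)_+\Big].
$$
3. Sample $(q^{\rm priv},v)$ with density proportional to $w_S$, and output $q^{\rm priv}$.

**Theorem 3.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 2 is $(\varepsilon,\delta)$-DP, and on every dataset*
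$$
\mathbb E\,\mathbf{Gap}_{\mathcal P_n}(q^{\rm priv})=\mathcal O\Big(\Gamma^2\Big[\frac{\sqrt{\log N}}{(\varepsilon n)^{3/4}}+\frac{\sqrt{\log N\,\log(1/\delta)}}{\varepsilon n}\Big]\Big).
$$

Population bounds for both algorithms follow from (2).

### 5.2 Combinatorial optimization

**Corollary 1.** *Let $\mathcal F$ be any family of $m$-element subsets of a ground set of size $m^{\mathcal O(1)}$. Suppose that each record assigns a utility from a finite subset of $[-1,1]$ to every element. Fix $\alpha,\varepsilon\in(0,1]$, and let $\exp(-m^{1/3})\le\delta\le1/2$. Then $m^{2/3+o(1)}$ independent records suffice to select, under $(\varepsilon,\delta)$-DP, a member of $\mathcal F$ whose population utility per element is within $\alpha$ of the optimum in expectation.*

*Proof.* Let $\mathcal Q$ consist of the utilities of single elements and their negatives. Then $\log|\mathcal Q|=\mathcal O(\log m)$ and $\log N=\mathcal O(m\log m)$. The choice $L=\lceil\sqrt{\log m}\rceil$ gives $\Gamma=m^{o(1)}$. Apply Theorem 3 and (2). ∎

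This covers perfect matchings and tours with $m$ edges, under arbitrary side constraints. For these, the standard bounds for Report Noisy Max and for Gaussian noise on the edges both require about $m$ records.

## 6 Conclusion

Mixture structure alone reduces the cost of private selection by a power of $\log N$, provided that the base class is small. Table 1 summarizes the comparison.

| Method | Privacy | Sufficient number of records |
|---|---|---|
| Report Noisy Max over $\mathcal C$ | pure | $\log N$ |
| Gaussian noise on $\mathcal Q$ | approximate | $\lvert\mathcal Q\rvert^{1/2}$ |
| MWEM on $\mathcal Q$ | approximate | $(\log k)^{1/2}$ |
| **Algorithm 2** | approximate | $(\log N)^{2/3+3/L}$ |
| **Algorithm 1** | Rényi, order $1+1/\Gamma$ | $(\log N)^{1/2+2/L}$ |

*Table 1: Sample sizes for fixed accuracy, privacy budget and $L$, up to factors polylogarithmic in $|\mathcal Q|$ and $1/\delta$.*

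Two questions remain open. The first is whether the term with $(\varepsilon n)^{3/4}$ can be removed from Theorem 3. The second is whether families such as matchings admit polynomial-time algorithms with these guarantees.

# Appendix

Appendix A collects three lemmas. Appendix B proves Theorems 1 and 2, Appendix C proves Theorem 3, and Appendix D gives the lower bounds.

**Notation.** Logarithms are natural, and $(\cdot)_+$ is the positive part. We use the chain rule, joint convexity and the data processing inequality for $\operatorname{KL}$, as well as Pinsker's inequality $\|\mu-\mu'\|_1\le\sqrt{2\operatorname{KL}(\mu\|\mu')}$.

## A Auxiliary results

The first lemma describes how the sketch lengths react to thinning. Let $t\ge K$ be an integer, and let $W-4t$ be geometric with success probability $1/t$, so that $\mathbb EW\le5t$. Let $V_1,V_2,\dots$ be uniform on $[0,1]$, independent of each other and of $W$. Put $J(v):=\#\{i\le W:V_i\le v\}$. For $0<\gamma\le1/K$, define
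$$
J^-:=J\big(\tfrac{1-\gamma}2\big),\qquad J:=J\big(\tfrac12\big),\qquad J^+:=J\big(\tfrac1{2(1-\gamma)}\big).
$$
Given $(W,J^+)$, we have $J\sim\operatorname{Bin}(J^+,1-\gamma)$. Given $(W,J)$, we have $J^-\sim\operatorname{Bin}(J,1-\gamma)$.

**Lemma 1.** *We have $\mathbb P(J\le t)\le1/K$. Moreover, for every integer $s\ge1$,*
$$
\mathbb P(J^-<s\le J)\le40\gamma,\qquad
\mathbb P(J<s\le J^+)\le\gamma\Big(32\log K\cdot\mathbb P(J\ge s)\mathbf 1_{\{s>t\}}+\frac2K\Big).
$$

*Proof.* Since $W\ge4t$, Hoeffding's inequality gives $\mathbb P(J(v)\le t)\le e^{-t/2}$ for $v\ge1/2$. This proves the first claim.

Let $G(v):=\mathbb P(J(v)\ge s)$. Differentiating the binomial tail gives $vG'(v)=s\,\mathbb P(J(v)=s)$. Let $i_s$ be the $s$-th index with $V_i\le v$, so that $J(v)=s$ exactly when $i_s\le W<i_{s+1}$. The gap $i_{s+1}-i_s$ has mean $1/v$ and is independent of $i_s$. Also $\mathbb P(W=w)\le\mathbb P(W\ge w)/t$ for every $w$. Hence
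$$
vG'(v)\le\frac{s}{vt}\,G(v)\le\frac{s}{vt}\,\mathbb P(W\ge s).
$$
Each probability in the lemma is an increment of $G$ over an interval of length at most $2\gamma$ in $\log v$. By Markov's inequality, $vG'(v)\le5/v\le20$ for $v\ge1/4$, which gives the bound $40\gamma$.

For the last bound, let $v\ge1/2$.

- If $s\le t$, then $vG'(v)\le te^{-t/2}\le1/K$.
- If $s>4t\log K$, then $vG'(v)\le2(s/t)e^{4-s/t}\le1/K$.
- Otherwise $vG'(v)\le8\log K\cdot G(v)$. So $G$ grows by a factor of at most $e^{16\gamma\log K}\le1+32\gamma\log K$, using $16\log K\le K$. ∎

The second lemma is a triangle inequality for relative entropy.

**Lemma 2.** *Let $\mu,\mu',\pi$ be distributions on $\mathcal Q$ with $\pi\ge1/(2|\mathcal Q|)$, and let $0<\gamma<1$. Then*
$$
(1-\gamma)\operatorname{KL}(\mu'\|\pi)\le\operatorname{KL}(\mu\|\pi)+\frac\Theta\gamma\min\{\operatorname{KL}(\mu\|\mu'),\operatorname{KL}(\mu'\|\mu)\}.
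$$

*Proof.* With $F(v):=2v^2\log v-v^2+1$, we have $\operatorname{KL}(\mu\|\pi)=\sum_y\pi(y)F\big(\sqrt{\mu(y)/\pi(y)}\big)$. On $(0,\sqrt{2|\mathcal Q|}]$, we have $F''(v)=4\log v+4\le2\Theta$. Furthermore, $F(1)=F'(1)=0$, and $F'$ has the sign of $v-1$.

Integrating $(F'^2)'=2F'F''$ from $1$ thus gives $F'^2\le4\Theta F$, so $\sqrt F$ is $\sqrt\Theta$-Lipschitz. By Minkowski's inequality,
$$
\sqrt{\operatorname{KL}(\mu'\|\pi)}\le\sqrt{\operatorname{KL}(\mu\|\pi)}+\sqrt\Theta\,\|\sqrt\mu-\sqrt{\mu'}\|_2 .
$$
The squared Hellinger distance $\|\sqrt\mu-\sqrt{\mu'}\|_2^2$ is at most either relative entropy. Conclude with $(1-\gamma)(A+B)^2\le A^2+B^2/\gamma$. ∎

The third lemma considers a long sequence that is nearly a sketch of a random candidate. It says that short pieces of this sequence can be exchanged for fresh sketches, at the price of a slight thinning.

**Lemma 3.** *Let $Y=(Y_1,\dots,Y_t)$ have law $\nu^{(t)}$. Let $\tilde q\in\mathcal C$ have law $\tilde\nu$, and suppose that $Y$ is exchangeable given $\tilde q$. Put*
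$$
\zeta:=\mathbb E\operatorname{KL}\big(\operatorname{law}(Y\mid\tilde q)\,\big\|\,\pi_{\tilde q}^{\otimes t}\big).
$$
*Then $\operatorname{KL}(\nu^{(1)}\|\tilde\nu^{(1)})\le\zeta/t$. Moreover, for $x\in\Delta(\mathcal C)$, $0<\gamma<1$, an integer $0\le w\le t/2$ and $B\sim\operatorname{Bin}(w,1-\gamma)$,*
$$
\mathbb E\operatorname{KL}(\tilde\nu^{(B)}\|x^{(B)})\le\operatorname{KL}(\nu^{(w)}\|x^{(w)})+\frac{2\Theta w}{\gamma t}\,\zeta. \tag{3}
$$
*Inequality (3) also holds with $\nu$ and $\tilde\nu$ interchanged and the same $\zeta$.*

*Proof.* For $0\le i<t$, let $\zeta_i:=\mathbb E\operatorname{KL}(\operatorname{law}(Y_{i+1}\mid Y_{\le i},\tilde q)\|\pi_{\tilde q})$. These numbers sum to $\zeta$, and they are nondecreasing by exchangeability and convexity. Hence $\zeta_i\le\zeta/(t-i)$.

Given $(Y,\tilde q)$, draw $Y'_1,Y'_2,\dots$ independently from $\pi_{\tilde q}$, and put
$$
A(i,j):=\operatorname{KL}\big(\operatorname{law}(Y_{\le i},Y'_{\le j})\,\big\|\,x^{(i+j)}\big).
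$$
Given $(Y_{\le i},Y'_{\le j})$, let $\mu$ and $\mu'$ be the conditional laws of $Y_{i+1}$ and $Y'_{j+1}$. Let $\pi$ be the conditional law of the next symbol under $x^{(i+j+1)}$. It is a mixture of the $\pi_q$, so Lemma 2 applies to it. Since $x^{(i+j+1)}$ is exchangeable, the chain rule gives
$$
A(i+1,j)-A(i,j)=\mathbb E\operatorname{KL}(\mu\|\pi),\qquad A(i,j+1)-A(i,j)=\mathbb E\operatorname{KL}(\mu'\|\pi).
$$
Conditioning further on $\tilde q$ and using joint convexity gives $\mathbb E\operatorname{KL}(\mu\|\mu')\le\zeta_i$. The case $i=j=0$ is the first claim.

For $i\le t/2$ and $h:=2\Theta\zeta/(\gamma t)$, Lemma 2 now yields
$$
(1-\gamma)A(i,j+1)+\gamma A(i,j)\le A(i+1,j)+h,
$$
$$
(1-\gamma)A(i+1,j)+\gamma A(i,j)\le A(i,j+1)+h.
$$
The first inequality removes an old symbol and adds a fresh one with probability $1-\gamma$. Applying it $w$ times from $(w,0)$ gives $\mathbb EA(0,B)\le A(w,0)+wh$, which is (3). Applying the second one $w$ times from $(0,w)$ gives the interchanged statement. ∎

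## B Proofs for the results in Sections 3 and 4

### B.1 Proof of Theorem 1

Note that $\log N\le K^{2L}\le100^{2L}\log N$.

For (i), compare $x_f$ with a point mass at a maximizer of $f$. The loss is at most the range of the regularizer, which is bounded by
$$
\log N+\Theta\sum_{l\le L}\Lambda_l\,\mathbb EJ_l\le\log N+5\Theta K^{2L}(81\Theta)^{L-1}\le\Gamma\log N .
$$

For (ii), write $x=x_f$, $x'=x_{f'}$ and $U=\|u\|_{\mathcal Q}$.

**Optimality conditions.** For finite $s$, the derivative of $H(x^{(s)})$ with respect to $x(q)$ is $1+\sum_y\pi_q^{\otimes s}(y)\log x^{(s)}(y)$. On the simplex, its absolute value is at most $1+s\Theta$, so we may differentiate under the expectations in $(P_L)$. The term $H(x)$ then forces $x$ and $x'$ to have full support.

Subtract the two stationarity conditions and average over an arbitrary $\mu\in\Delta(\mathcal C)$. This gives
$$
\Phi(\mu):=\sum_{j=1}^{L+1}\kappa_j\,\mathbb E\Big[\operatorname{KL}(\mu^{(J_j)}\|x'^{(J_j)})-\operatorname{KL}(\mu^{(J_j)}\|x^{(J_j)})\Big]=2\,\mathbb E_{y\sim\mu^{(1)}}\langle y,u\rangle+\text{const},
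$$
where the constant does not depend on $\mu$. By Pinsker's inequality,
$$
\Phi(\nu)-\Phi(\mu)\le2U\sqrt{2\operatorname{KL}(\nu^{(1)}\|\mu^{(1)})}. \tag{4}
$$

**The quantities to be tracked.** Fix $\nu$, and put
$$
a(s):=\operatorname{KL}(\nu^{(s)}\|x'^{(s)}),\qquad b(s):=\operatorname{KL}(\nu^{(s)}\|x^{(s)}),\qquad\beta:=b(\infty),\qquad a_l:=a(t_l).
$$
Both $a$ and $b$ are nondecreasing on $\{0,1,\dots,\infty\}$. Our goal is to bound $a_{L+1}$. For $l\le L$, define
$$
\xi_l:=\frac1{\Lambda_l}\sum_{j\ge l}\kappa_j\,\mathbb E\big(a(J_j)-a_l\big)_+ .
$$
Since $\kappa_j\ge\Lambda_j/2$ and $\mathbb P(J_j\ge t_j)\ge1-1/K$, we have
$$
\mathbb E\big(a(J_l)-a_l\big)_+\le2\xi_l,\qquad a_{l+1}\le a_l+4K\xi_l, \tag{5}
$$
$$
\sum_{j\ge l}\kappa_j\,\mathbb E[a(J_j)-b(J_j)]\ge\Lambda_l\big(\xi_l+a_l-a_l/K-\beta\big). \tag{6}
$$

**The coarsest scale.** Apply (4) with $\mu=x'$, for which $\Phi(x')\le0$. Together with (6) and $a(1)\le a_1$, this gives $a_1/2-\beta\le2(U/\Lambda_1)\sqrt{2a_1}$. Therefore
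$$
a_1\le4\beta+32U^2/\Lambda_1^2 . \tag{7}
$$

**Resampling at scale $l$.** Fix $l\le L$. Draw $Y\sim\nu^{(t_l)}$, and then draw $\tilde q$ with probability proportional to $x'(\tilde q)\,\pi_{\tilde q}^{\otimes t_l}(Y)$. The sequence $Y$ is exchangeable given $\tilde q$. Let $\tilde\nu$ and $\zeta$ be as in Lemma 3, and define $\tilde a,\tilde b$ as $a,b$ with $\tilde\nu$ in place of $\nu$.

The law of $(Y,\tilde q)$ and the law $x'(q)\pi_q^{\otimes t_l}(y)$ have the same conditional distribution of the candidate given the sketch. Their relative entropy is therefore $a_l$. The chain rule in the other order gives
$$
\operatorname{KL}(\tilde\nu\|x')=a_l-\zeta .
$$
In particular $\tilde a\le a_l-\zeta$, so the terms with $j\ge l$ in $\Phi(\tilde\nu)$ sum to at most $\Lambda_l(a_l-\zeta)$. Combining this with (4), (6) and the first claim of Lemma 3 yields
$$
\Lambda_l(\xi_l+\zeta)\le\Lambda_l\Big(\beta+\frac{a_l}K\Big)+2U\sqrt{\frac{2\zeta}{t_l}}+\sum_{j<l}\kappa_j\mathcal E_j, \tag{8}
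$$
where
$$
\mathcal E_j:=\mathbb E\big[\tilde a(J_j)-a(J_j)+b(J_j)-\tilde b(J_j)\big].
$$

**The contribution of coarser scales.** Fix $j<l$. Use the coupling of Lemma 1 with $t=t_j$ and $\gamma=\gamma_j:=K^{j-l}$.

The event $\mathcal G:=\{W\le t_l/2\}$ fails with probability at most $10t_j/t_l$, and the integrand of $\mathcal E_j$ never exceeds $a_l+\beta$. On $\mathcal G$, apply (3) with $w=J^+$ and reference $x'$. Apply also its interchanged version with $w=J$ and reference $x$. Since $\mathbb EW\le5t_j$, we obtain
$$
\mathcal E_j\le\mathbb E\big[(a(J^+)-a(J))\mathbf 1_{\mathcal G}\big]+\mathbb E\big[b(J)-b(J^-)\big]+\frac{20\Theta t_j}{\gamma_jt_l}\zeta+\frac{10t_j}{t_l}(a_l+\beta).
$$
By Lemma 1 and (5), the first term is at most
$$
\sum_{s=1}^{t_l}\big(a(s)-a(s-1)\big)\,\mathbb P(J<s\le J^+)\le\gamma_j\big(64\,\xi_j\log K+2a_l/K\big).
$$
In the same way, the second term is at most $40\gamma_j\beta$.

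The choice of scales gives $\kappa_j\gamma_j\le\Lambda_l$ and
$$
\sum_{j<l}\frac{\kappa_jt_j}{\gamma_jt_l}\le\Lambda_l\sum_{i\ge1}\Big(\frac{K^2}{M}\Big)^i\le\frac{\Lambda_l}{40\Theta}.
$$
Using also $\gamma_j\le1/K$, we conclude that
$$
\frac1{\Lambda_l}\sum_{j<l}\kappa_j\mathcal E_j\le L\Big(64\log K\cdot\max_{j<l}\xi_j+\frac{2a_l}K+40\beta\Big)+\frac\zeta2+\frac{a_l+\beta}K, \tag{9}
$$
where an empty maximum is zero.

**Closing the recursion.** We have
$$
2U\sqrt{2\zeta/t_l}\le\frac{\Lambda_l\zeta}2+\frac{4U^2}{\Lambda_lt_l},\qquad \Lambda_l^2t_l\ge\Lambda_1^2.
$$
After inserting this and (9) into (8), all terms containing $\zeta$ cancel. With
$$
m_l:=\beta+\frac{U^2}{\Lambda_1^2}+\frac{a_l}K+\max_{j<l}\xi_j ,
$$
what remains implies $\xi_l\le65L\log K\cdot m_l$. By (5),
$$
m_{l+1}\le m_l+5\xi_l\le326L\log K\cdot m_l.
$$
By (7), $m_1\le2(\beta+U^2/\Lambda_1^2)$. Hence
$$
\operatorname{KL}(\nu\|x')=a_{L+1}\le2K(326L\log K)^L\Big(\beta+\frac{U^2}{K^{2L}}\Big).
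$$
Finally, $(\log K)^L\le L^LK$ and $K^2\le10^4(\log N)^{1/L}$, so the prefactor is at most $\Gamma$. ∎

### B.2 Proof of Theorem 2

Let $x,x'$ be the output distributions on neighboring datasets. Their scores differ by $\langle\cdot,u\rangle$ with $\|u\|_{\mathcal Q}\le2\eta/n$. Let $\lambda=1+1/\Gamma$ and $\nu\propto x^\lambda x'^{\,1-\lambda}$. Direct substitution, followed by Theorem 1(ii), gives
$$
D_\lambda(x\|x')=\operatorname{KL}(\nu\|x')-(\Gamma+1)\operatorname{KL}(\nu\|x)\le\frac{4\Gamma\eta^2}{n^2\log N}=\rho .
$$
By Theorem 1(i), the expected gap is at most $\Gamma\log N/\eta$, which is the stated bound. ∎

## C Proofs for the results in Section 5

Since $\Theta\le\Gamma$, we have $R=\mathcal O\big(\Gamma(\sqrt{\bar n}+\log(1/\delta))\big)$. It therefore suffices to prove privacy and the error bound $\mathcal O(\Gamma^{3/2}\sqrt{R\log N}/\bar n)$.

Both hold in the two cases of Step 1, where the errors are $\mathcal O(\log N/\bar n)$ and at most $2$, respectively. From now on, assume $R\le\min\{\bar n,\log N\}$.

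We will use that an $h$-optimal candidate for $\theta$ is $(h+2\|\theta-\theta'\|_{\mathcal Q})$-optimal for $\theta'$.

**Lemma 4.** *For every multiset $T$ and every record $z$, the following hold.*

*(a) $\sigma_{T+z}\le\sigma_T+1$.*

*(b) The set $\{\sigma_T>0\}$ has measure at most $2$. Every candidate occurring in it is $(2E+6R)$-optimal for $\theta_T$.*

*(c) If $|T|\le\bar n$, the set $\{\sigma_T=R\}$ has measure at least $e^{-R/2}/4$.*

*Proof.* (a) We may assume $|T+z|\le\bar n$. A subsample omits $z$ with probability $1-r$, and $\|\theta_{T+z}-\theta_T\|_{\mathcal Q}\le1$. Hence
$$
\operatorname{miss}_{T+z}(\omega,j+1)\ge(1-r)\operatorname{miss}_T(\omega,j),
$$
which gives the claim.

(b) We may assume $|T|\le\bar n$. By Bernstein's inequality and $R\le\bar n$,
$$
\mathbb P(\|\hat\theta_T-\theta_T\|_{\mathcal Q}>R)\le|\mathcal Q|\exp\Big(-\frac{rR^2}{3\bar n}\Big)=|\mathcal Q|e^{-\Theta}\le\frac14 .
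$$
If $\sigma_T(\omega)>0$, then $\operatorname{miss}_T(\omega,0)<1/4$. So with probability at least $1/2$, we have both $\omega\in\mathcal L(\hat\theta_T)$ and $\|\hat\theta_T-\theta_T\|_{\mathcal Q}\le R$. Both claims follow, since every list has measure at most one.

(c) Put $\tau:=2rR+3$. The choice of $R$ gives $\Gamma\tau\le R/4$. Let $\|\theta'-\theta_T\|_{\mathcal Q}\le2R$, and set
$$
B:=\{q:\ x_{\theta'}(q)<e^{-R/2}x_{\theta_T}(q)\}.
$$
If $x_{\theta_T}(B)\ge e^{-\tau}$, then Theorem 1(ii) with $\nu=x_{\theta_T}(\cdot\mid B)$ gives
$$
\frac R2<\operatorname{KL}(\nu\|x_{\theta'})\le\Gamma\tau+\frac{4\Gamma\eta^2R^2}{\log N}\le\frac R2,
$$
a contradiction. Thus $x_{\theta_T}(B)<e^{-\tau}$.

Consider the set
$$
\mathcal W:=\{(q,v)\in\Omega:\ v\le e^{-R/2}x_{\theta_T}(q),\ q\text{ is }2E\text{-optimal for }\theta_T\}.
$$
By Theorem 1(i) and Markov's inequality, it has measure at least $e^{-R/2}/2$. For every $\theta'$ as above, the points of $\mathcal W\setminus\mathcal L(\theta')$ have $q\in B$, so this difference has measure at most $e^{-R/2-\tau}$. By Fubini's theorem,
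$$
\int_{\mathcal W}\operatorname{miss}_T(\omega,R)\,d\omega\le e^{-R/2-\tau}.
$$
Hence a subset of $\mathcal W$ of measure at least $e^{-R/2}/4$ satisfies
$$
\operatorname{miss}_T(\omega,R)\le4e^{-\tau}<\tfrac14e^{-2rR}\le\tfrac14(1-r)^R .
$$
Since $\operatorname{miss}_T(\omega,j)$ is nondecreasing in $j$, these points have score $R$. ∎

*Proof of Theorem 3.* Write
$$
s_{S,T}:=\sigma_T-\|\theta_T-p\theta_S\|_{\mathcal Q},\qquad g(s):=(e^s-1)_+,\qquad Z_S:=\int_\Omega w_S .
$$

**Total mass.** A $p$-subsample $T$ of $S$ has expected size $\bar n/30$, so $\mathbb P(|T|>\bar n)\le1/30$. By Bernstein's inequality,
$$
\mathbb P(\|\theta_T-p\theta_S\|_{\mathcal Q}>R/4)\le|\mathcal Q|e^{-R^2/(4\bar n)}\le1/4.
$$
For every dataset, Lemma 4(c) therefore gives
$$
Z_S\ge\tfrac18e^{-R/2}(e^{3R/4}-1)\ge\tfrac1{16}e^{R/4}\ge3/\delta . \tag{10}
$$

**Privacy.** Let $S=S_0+z$ and $S'=S_0+z'$, and let $T$ be a $p$-subsample of $S_0$. Then $w_S\ge(1-p)\,\mathbb Eg(s_{S,T})$, while
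$$
w_{S'}=(1-p)\,\mathbb Eg(s_{S',T})+p\,\mathbb Eg(s_{S',T+z'}).
$$
The triangle inequality and Lemma 4(a) give
$$
s_{S',T}\le s_{S,T}+2p,\qquad s_{S',T+z'}\le s_{S,T}+2+2p.
$$
Whenever $s'\le s+h$ with $h\ge0$, we have $g(s')\le e^hg(s)+(e^h-1)\mathbf 1_{\{s'>0\}}$. It follows that
$$
w_{S'}\le e^{2p}\Big(1+\frac{pe^2}{1-p}\Big)w_S+\chi\le e^{\varepsilon/3}w_S+\chi
$$
for a function $\chi\ge0$. By Lemma 4(b),
$$
\int\chi\le2(e^{2p}-1)+2p(e^{2+2p}-1)\le\varepsilon.
$$
Interchanging $S$ and $S'$, integrating, and using (10) gives $Z_S\le e^{\varepsilon/3}Z_{S'}+\varepsilon\le e^{2\varepsilon/3}Z_{S'}$. For every measurable $A\subset\Omega$, we conclude that
$$
\frac{\int_Aw_{S'}}{Z_{S'}}\le e^{\varepsilon}\,\frac{\int_Aw_S}{Z_S}+\delta .
$$

**Accuracy.** If $w_S(q,v)>0$, then some $T$ satisfies $\|\theta_T-p\theta_S\|_{\mathcal Q}<\sigma_T(q,v)\le R$. By Lemma 4(b), $q$ is $(2E+8R)$-optimal for $p\theta_S$. Since $f_{p\theta_S}(q)=pn(\langle q,\mathcal P_n\rangle+c(q))$, we obtain
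$$
\mathbf{Gap}_{\mathcal P_n}(q^{\rm priv})\le\frac{30(2E+8R)}{\bar n}.
$$
This is the required bound, because $E=4\Gamma^{3/2}\sqrt{R\log N}$ and $R\le\sqrt{R\log N}$. ∎

## D Private lower bounds

The following bounds adapt the fingerprinting argument of [14, 15] and the repetition argument of [16]. We include the proof to cover Rényi orders close to one.

Let $\mathcal Z=\{-1,1\}^d\cup\{0\}$, and let $\mathcal Q$ consist of the coordinates and their negatives. Take $c=0$ and
$$
\mathcal C=\{z\mapsto\langle\sigma,z\rangle/d:\ \sigma\in\{-1,1\}^d\}.
$$
Then $\log N=d\log2$, and $\Gamma=d^{o(1)}$ for a suitable $L$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $d$.*

*(i) Let $\lambda>1$ and $0<\rho\le1$. Every $(\lambda,\rho)$-RDP algorithm has, on some dataset, expected empirical gap at least $c_0\min\{1,\sqrt{d/\rho}/n\}$.*

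*(ii) Let $0<\varepsilon\le1$ and $e^{-c_0d}\le\delta\le(\varepsilon/d)^2$. Every $(\varepsilon,\delta)$-DP algorithm has, on some dataset, expected empirical gap at least $c_0\min\{1,\sqrt{d\log(1/\delta)}/(\varepsilon n)\}$.*

*Proof.* Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $z_1,\dots,z_m\in\{-1,1\}^d$ independently, with independent coordinates and mean $\mu$. Let $\bar z$ be their average. Repeat each $z_i$ exactly $g$ times, pad with zeros to size $n$, and let $\sigma$ be the algorithm's output.

With $\phi_j(\mu_j):=\mathbb E[\sigma_j\mid\mu_j]$, differentiation gives
$$
\mathbb E\Big[\sigma_j\sum_i(z_{ij}-\mu_j)\,\Big|\,\mu_j\Big]=(1-\mu_j^2)\,\phi_j'(\mu_j).
$$
Integrating by parts and summing over $j$ yields $\sum_i\mathbb E\langle\sigma,z_i-\mu\rangle=2\,\mathbb E\langle\sigma,\mu\rangle$.

Suppose that every summand on the left is at most $\Upsilon\le d/6$, and choose $m=\lfloor\min\{d/(6\Upsilon),n/g\}\rfloor$. Then
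$$
\mathbb E\langle\sigma,\bar z\rangle\le(1+m/2)\Upsilon\le d/4,\qquad\mathbb E\|\bar z\|_1\ge\mathbb E\|\mu\|_1=d/2 .
$$
The expected empirical gap is therefore at least
$$
\frac{gm}{4n}\ge\frac18\min\Big\{1,\frac{gd}{6\Upsilon n}\Big\}.
$$

It remains to find $\Upsilon$. Let $\sigma'$ be the output after all copies of $z_i$ are replaced by copies of a fresh record with the same law. By Hoeffding's lemma, $\langle\sigma',z_i-\mu\rangle$ is centered and subgaussian with variance proxy $d$.

For (i), take $g=1$. The law of $(\mu,z_i,\sigma)$ has relative entropy at most $\rho$ from that of $(\mu,z_i,\sigma')$. The Donsker–Varadhan inequality then allows $\Upsilon=\sqrt{2d\rho}$.

For (ii), take $g=\min\{n,\lceil\log(1/\delta)/(4\varepsilon)\rceil\}$. Group privacy holds with parameters $g\varepsilon$ and $\delta e^{g\varepsilon}/\varepsilon\le e/d$. Hence
$$
\mathbb E\langle\sigma,z_i-\mu\rangle\le\int_0^{2d}\Big(\min\{1,e^{g\varepsilon-v^2/(2d)}\}+\frac ed\Big)dv=\mathcal O\big(\sqrt{d\log(1/\delta)}\big),
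$$
and we take this bound as $\Upsilon$. In both cases $\Upsilon\le d/6$ when $d$ is large and $c_0$ is small. ∎
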